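# When Calibration of a Differential Equation Model Costs Only a Few Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating a differential equation model takes many gradients, and each gradient takes a numerical solve. Cockayne and Duncan proposed recycling these solves through a Gaussian process over parameter space. We determine how much recycling can save. Suppose that one gradient of accuracy $\epsilon$ costs $\epsilon^{-\gamma}$, and that the modelled quantities lie in the reproducing kernel Hilbert space of the prior. If $\gamma>2$, all the gradients requested by any adaptive algorithm can be supplied to average accuracy $\epsilon$ at total solver cost $O(\epsilon^{-\gamma})$, whatever the number of iterations or parameters. In particular, an $\epsilon$-stationary point of a nonconvex objective costs as much as a bounded number of solves. For $2/3<\gamma<2$ it costs $O(\epsilon^{-1-\gamma/2})$. Both exponents are optimal among all randomised algorithms, including for the Gaussian and Matérn-5/2 kernels. If the kernel hypothesis is replaced by uniform analyticity, the exponent rises to at least $1+\gamma$. We verify the hypothesis for two families of models with infinitely many parameters.

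## 1 Introduction

Let $g(p)$ measure the misfit between data and a differential equation with parameter $p$. Computing $\nabla g(p)$ to accuracy $\epsilon$ typically costs $\epsilon^{-\gamma}$, where $\gamma$ depends on the spatial dimension, the regularity and the solver. For nonconvex $g$, gradient descent may need $\epsilon^{-2}$ iterations to reach an $\epsilon$-stationary point. The total is then $\epsilon^{-2-\gamma}$.

Cockayne and Duncan [8] place a Gaussian prior on the sensitivities, jointly in space and parameter, and condition it as the optimiser moves. In one experiment, 3000 pieces of information served 9840 iterations. They suggest that the curse of dimensionality is avoided because accuracy is needed only along the optimiser's path. Their analysis does not bound the information that a run consumes, so it leaves open whether recycling changes the complexity of calibration.

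We show that it does. For an initial optimality gap of order one, the optimal cost is as follows.

| Cost exponent of one solve | Optimal cost of calibration |
|---|---|
| $\gamma>2$ | $\epsilon^{-\gamma}$ |
| $\gamma=2$ | between $\epsilon^{-2}\log(1/\epsilon)$ and $\epsilon^{-2}\log^3(1/\epsilon)$ |
| $2/3<\gamma<2$ | $\epsilon^{-1-\gamma/2}$ |

The threshold has a simple explanation. A component of Hilbert norm $\sigma$ can reveal a gradient error of size $\epsilon$ only $(\sigma/\epsilon)^2$ times, wherever it is observed. Each observation costs $\sigma^{-\gamma}$. When $\gamma>2$, the product is largest at $\sigma\approx\epsilon$, where it is the cost of one solve.

### 1.1 Related Work

Weissmann, Wilson and Zech [20] obtain single-solve cost for linearly convergent iterations, such as gradient descent on a strongly convex objective. For nonconvex problems, multilevel trust-region methods have an $O(\epsilon^{-2})$ iteration bound [10]. Reduced basis and kernel trust-region methods are known to converge [12, 19]. Local Bayesian optimisation of a function in a reproducing kernel Hilbert space (RKHS) is known to need at most $O(\dim(P)\epsilon^{-2})$ exact evaluations [17, 22].

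Gaussian models for discretisation increments go back to Kennedy and O'Hagan [13]. Salatovic, Teckentrup and Krumscheid [18] bound their cost under a hypothesis like that of Example 2.2. They control the $L^2$ error of function values on space-filling designs, with dimension-dependent constants. This does not control gradients along an adaptively chosen path.

The threshold $\gamma=2$ is familiar from multilevel Monte Carlo [9], and random levels appear in [16]. The result closest in spirit to ours is Jacot's [11]: for $\gamma>2$, a differential equation can be integrated over a fixed time interval at the cost of one drift evaluation. In calibration the horizon grows as $\epsilon\to0$, and Theorem 4.2(c) shows that derivative bounds alone then give no such conclusion.

We borrow several ideas. Bounding cumulative error by Pythagoras' theorem is standard in online regression [6] and least-change updating [15]. Buying observations at random times comes from label-efficient prediction [7]. Our lower bounds use chains that reveal one coordinate at a time, as in [5]. Section 5.2 adapts the Taylor recursions of [2, 3], and RKHS membership of parametric solution maps is also studied in [1].

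### 1.2 Contributions

- We bound the total cost of recycled gradients along any adaptive trajectory, independently of the dimension and the number of iterations (Theorem 3.2).
- We deduce the upper bounds in the table (Theorem 4.1).
- We prove the corresponding lower bounds, and show that the Hilbert space hypothesis cannot be replaced by smoothness (Theorem 4.2).
- We verify the hypothesis for analytic models and for groundwater flow (Propositions 5.1 and 5.2).

### 1.3 Structure of the Paper

Section 2 sets out the problem, and Section 3 the recycling scheme. Section 4 treats optimisation and Section 5 the applications. Section 6 concludes. Proofs are in the supplementary material.

### 1.4 Notation

The parameter set $P$ is a closed convex subset of a separable Hilbert space $\mathcal P$, with normal cone $N_P(p)$. Stationarity is measured by
$$\chi(p)=\operatorname{dist}(-\nabla g(p),N_P(p)),$$
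which equals $\|\nabla g(p)\|$ at interior points. Throughout, $0<\epsilon\le1$. For $W\ge1$, put
$$\Psi_\gamma(W)=\begin{cases}1,&\gamma>2,\\ (1+\log W)^3,&\gamma=2,\\ W^{1-\gamma/2},&\gamma<2,\end{cases}\qquad \Sigma_\gamma(W)=\sum_{1\le i\le W}i^{-\gamma/2}.$$
These two functions have the same order unless $\gamma=2$.

## 2 Background

### 2.1 Gradients at Several Accuracies

**Assumption A.** There are a Hilbert space $\mathcal X$, a known map $v^\circ$, known linear operators $\mathcal J_\ell[p]:\mathcal X\to\mathcal P$, and unknown elements $x_0,x_1,\ldots\in\mathcal X$, not necessarily distinct, such that
$$\nabla g(p)=v^\circ(p)+\sum_{\ell\ge0}\mathcal J_\ell[p]x_\ell,\qquad \|x_\ell\|\le1,\qquad\|\mathcal J_\ell[p]\|\le2^{-\ell}.$$
A *solve of level $\ell$* at $p\in P$ costs $2^{\gamma\ell}$. It reports $\mathcal J_j[p]x_j$ for each $j\le\ell$, with error at most $\eta\ge0$.

**Assumption B.** For all $p,q\in P$, $\ \|\mathcal J_\ell[p]-\mathcal J_\ell[q]\|\le2^{-\ell}\|p-q\|$.

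Other constants are absorbed by rescaling $g$. The tolerance $\eta$ represents rounding and algebraic error. Assumption B is not needed for the single-solve bounds when $\gamma>2$.

### 2.2 Two Probabilistic Models

**Example 2.1 (Probabilistic sensitivity analysis).** In [8], $\nabla g(p)=v^\circ(p)+\mathcal J[p]x$. Here $x$ is the forward or adjoint sensitivity field minus its prior mean. Let $\mathcal X$ be the RKHS of the prior, and suppose that $\|x\|\le1$ and $\|\mathcal J[p]\|\le1$.

List the information functionals available at $p$. Let $\Pi_\ell[p]$ be the orthogonal projection onto the span of the representers of the first $\lfloor2^{\gamma\ell}\rfloor$, and let $\Pi_{-1}=0$. Conditioning on these alone gives $\nabla g(p)$ the covariance $\mathcal J(I-\Pi_\ell)\mathcal J^*$. Suppose that its operator norm is at most $4^{-\ell-1}$. This is just a convergence rate for one parameter value at a time.

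Then Assumption A holds with $x_\ell=x$, $\eta=0$ and
$$\mathcal J_\ell=\mathcal J(\Pi_\ell-\Pi_{\ell-1})=\mathcal J(I-\Pi_{\ell-1})\Pi_\ell .$$
Cost counts information functionals. As in [8], the state is taken as given.

**Example 2.2 (A hierarchy of discretisations).** In this model both state and adjoint solves are counted. Let $g_\ell=R+d_0+\dots+d_\ell$ be the objective on mesh $\ell$, where $R$ is a known regulariser, and let $g=\lim g_\ell$. Let $k$ be a kernel on a neighbourhood of $P$ whose RKHS $\mathcal H$ satisfies
$$\|\nabla\phi(p)\|\le\|\phi\|_{\mathcal H},\qquad\|\nabla\phi(p)-\nabla\phi(q)\|\le\|\phi\|_{\mathcal H}\|p-q\|\qquad(p,q\in P).\tag{1}$$
Suppose that
$$\|d_\ell\|_{\mathcal H}\le2^{-\ell}.\tag{2}$$
A solve of level $\ell$ reports the values and gradients of $d_0,\dots,d_\ell$ at $p$ to within $\eta$. Assumptions A and B hold with $v^\circ=\nabla R$, $x_\ell=2^\ell d_\ell$ and $\mathcal J_\ell[p]\phi=2^{-\ell}\nabla\phi(p)$.

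### 2.3 Standard Kernels

We call a kernel *standard* if it has one of the following forms.

- $k(p,q)=\int e^{-t\|p-q\|^2}\mu(dt)$, where $\mu\ne0$ is a finite measure on $(0,\infty)$ with finite second moment. This includes the Gaussian kernel and the Matérn kernels with $\nu>2$.
- $k(p,q)=\sum_sa_s\langle p,q\rangle^s$ on the unit ball, where $a_s\ge0$, $a_0,\dots,a_4>0$, and the radius of convergence exceeds one.

A standard kernel satisfies (1) after multiplication by a constant independent of the dimension. Indeed, the first two derivatives of its feature map along a unit vector have squared norms $\int2t\,d\mu$ and $\int12t^2\,d\mu$ in the first case, and at most $\sum_sa_ss^4$ in the second.

## 3 Probabilistic Approach

### 3.1 Conditioning at Random Times

Let $K_\ell\subset\mathcal X$ be the set of candidates for $x_\ell$. It consists of those $y$ for which $\mathcal J_\ell[p]y$ is within $\eta$ of every value reported so far, and which agree with any other linear observations of $x_\ell$. It is closed and convex, and contains $x_\ell$.

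We keep estimates $m_\ell$, initially zero. To *condition* is to replace each $m_\ell$ by its projection onto $K_\ell$. When $\eta=0$, the result is the minimum-norm interpolant, which is the Gaussian posterior mean. In Example 2.1, the vector $v_t$ below is therefore exactly the mean of the probabilistic gradient of [8].

**Algorithm 1.** The inputs are $p_0$, integers $T$ and $L$, and positive numbers $n_0,\dots,n_L$. Solve at level $L$ at $p_0$, and condition. Then, for $t=1,\dots,T$, receive a point $p_t\in P$ and do the following.

1. If some $n_\ell\ge T$, solve at $p_t$ at the largest such level, and condition.
2. Return $v_t=v^\circ(p_t)+\sum_\ell\mathcal J_\ell[p_t]m_\ell$.
3. Draw a fresh uniform $U_t\in[0,1]$. If some $n_\ell\ge TU_t$, solve at $p_t$ at the largest such level, and condition.

The point $p_t$ may depend arbitrarily on the past.

### 3.2 Theoretical Analysis

Say that the trajectory has *length parameter* $\Lambda\in[1,\infty)$ if Assumption B holds and always $\|p_t-p_{t-1}\|\le\Lambda/T$. The value $\Lambda=\infty$ imposes neither condition.

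**Proposition 3.1 (Error along a trajectory).** *Under Assumption A,*
$$\frac1T\sum_{t=1}^T\mathbb E\|v_t-\nabla g(p_t)\|\le2^{-L}+4(L+1)\eta+\sum_{\ell=0}^L\frac{2^{-\ell}}{\sqrt{n_\ell}}\min\Big\{1,\frac{2\Lambda}{n_\ell}\Big\}.$$
*For $\Lambda=\infty$, the same bound holds for the root mean square error $\big(T^{-1}\sum_t\mathbb E\|v_t-\nabla g(p_t)\|^2\big)^{1/2}$.*

In all upper bounds below we assume $\eta\le c\,\epsilon/\log(2/\epsilon)$, for a small absolute constant $c$.

**Theorem 3.2 (Total cost of recycling).** *Let Assumption A hold, with $\gamma>2/3$ or $\Lambda=\infty$. There are $L,n_0,\dots,n_L$, depending only on $\epsilon,\gamma,\Lambda$, for which the bound in Proposition 3.1 is at most $\epsilon$ and, for every $T$, the expected cost is at most*
$$C_\gamma\,\epsilon^{-\gamma}\,\Psi_\gamma\big(\min\{\Lambda,\epsilon^{-2}\}\big).$$

Thus a run costs $O(1)$ solves for every trajectory when $\gamma>2$, and for bounded $\Lambda$ when $\gamma>2/3$.

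The theorem also applies to sampling, a use proposed in [8]. In Example 2.2, let $P$ be a Euclidean space, $k$ bounded and $e^{-R}$ integrable. Take $\Lambda=\infty$ and $T>\max_\ell n_\ell$. Draw $p_t$ from the current surrogate posterior $\pi_t\propto\exp(-R-\sum_\ell2^{-\ell}m_\ell)$. For $\pi\propto e^{-g}$ and a uniformly random index $\tau$, the mean square bound reads
$$\mathbb E\int\|\nabla\log(\pi_\tau/\pi)\|^2\,d\pi_\tau\le\epsilon^2.$$
The integral is the relative Fisher information, the measure of stationarity for sampling used in [4].

## 4 Optimisation with Recycled Gradients

### 4.1 Gradient Descent

Set $p_1=p_0$, obtain $v_t$ from Algorithm 1, and take
$$p_{t+1}\in\arg\min\{\langle v_t,q\rangle:\ q\in P,\ \|q-p_t\|\le h\}.\tag{3}$$
Without constraints this is the step $-hv_t/\|v_t\|$, whose direction is the one used in [8]. Output $p_{\tau+1}$, with $\tau$ uniform on $\{1,\dots,T\}$.

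**Theorem 4.1 (Cost of calibration).** *Let Assumptions A and B hold with $\gamma>2/3$. Suppose that $\nabla g$ is $M$-Lipschitz and $g(p_0)-\inf_Pg\le\Delta$, where $\Delta\ge\epsilon$. For suitable $h$ and $T=O(1+M\Delta\epsilon^{-2})$, the output satisfies $\chi\le\epsilon$ with probability at least $2/3$. The expected cost is at most*
$$C_\gamma\,\epsilon^{-\gamma}\,\Psi_\gamma\big(\min\{\Delta/\epsilon,\epsilon^{-2}\}\big).$$
*For $\gamma>2$, Assumption B can be dropped, and the cost is at most $C_\gamma\epsilon^{-\gamma}$ independently of $M$, $\Delta$ and the dimension.*

### 4.2 Lower Bounds

Consider Example 2.2 with $R=0$ and $g(p_0)-\inf_Pg\le\Delta$. A *calibrator* is any randomised algorithm that makes solves at points and levels of its choice, and returns a point with $\chi\le\epsilon$ with probability at least $2/3$. It must do so for every admissible hierarchy and every solver of accuracy $\eta$. It knows $P$ and $k$, and its arithmetic is free.

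**Theorem 4.2 (Optimality).** *Let $\gamma,\eta>0$, $\delta\in(0,1)$ and $\Lambda=\Delta/\epsilon$. There are constants $c>0$ and $\Lambda_0\ge1$, depending only on $\gamma$, $\delta$ and the kernel in (b), such that the following hold for the worst-case expected cost of every calibrator.*

*(a) If $\Lambda_0\le\Lambda\le\epsilon^{-2}$, there are a finite-dimensional $P$ and a kernel satisfying (1) for which the cost is at least $c\,\epsilon^{-\gamma}\Sigma_\gamma(\Lambda)$.*

*(b) Fix any standard kernel. If $\Lambda_0\le\Lambda\le\epsilon^{-1}$, there is a finite-dimensional $P$ in the unit ball for which the cost is at least $c\,\epsilon^{-\gamma}\Sigma_\gamma(\Lambda^{1-\delta})$.*

*(c) Replace (2) by the condition that $d_\ell$ is holomorphic and bounded by $2^{-\ell}$ on the complex ball of radius two. If $\Lambda_0\le\Lambda\le\epsilon^{-1}$, there is a finite-dimensional $P$ in the unit ball for which the cost is at least $c\,\epsilon^{-\gamma}\Lambda^{1-\delta}$.*

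Take $\Delta=1$. Part (a) and Theorem 4.1 give the table in the introduction. By (b), for every standard kernel and every $\gamma>2/3$, the optimal exponent is
$$\max\{\gamma,\ 1+\gamma/2\}.$$
Moreover, **calibration costs $O(1)$ solves, uniformly in the dimension, if and only if $\gamma>2$.**

The hypothesis in (c) bounds every derivative of $d_\ell$ in operator norm by a multiple of $2^{-\ell}$. No guarantee based on such bounds alone can therefore have an exponent below $1+\gamma$.

### 4.3 Discussion

**Computational cost.** As in [18], we count the work of the solver. Conditioning and the $T$ evaluations of the posterior mean are not counted, and they can dominate when solves are cheap.

**Certification.** Since $\chi$ is 1-Lipschitz in the gradient, one further solve of accuracy $O(\epsilon)$ checks the output. Repeating on failure removes the error probability at a constant factor in expected cost.

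**Scope of the lower bounds.** They concern classes of objectives, not one particular equation. They need $\eta>0$, but $\eta$ may be arbitrarily small and affects only the dimension of the hard instance.

## 5 Applications

Here $P$ is the closed unit ball of $\ell^2$. The constants remain valid when the parameter is truncated to finitely many coordinates.

### 5.1 Analytic Models

Let the input of a possibly nonlinear model be $a(p)=a_0+\sum_jp_j\psi_j$ in a complex Banach space, with $\sum_j\|\psi_j\|^2<\infty$. In a Hilbert space, this is the parametrisation obtained by whitening a Gaussian prior with trace-class covariance.

**Proposition 5.1.** *Suppose that $d_\ell=D_\ell\circ a$ is real for real $p$, where $D_\ell$ is holomorphic and bounded by $2^{-\ell}$ on the $\varrho$-neighbourhood of $a(P)$. Choose $s\ge1$ with $\sum_{j>s}\|\psi_j\|^2\le(\varrho/(8e))^2$, and split $p=(p',p'')$ after coordinate $s$. With $k_{5/2}$ the Matérn kernel, let*
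$$k(p,q)=\frac{k_{5/2}(p',q')}{1-\langle p'',q''\rangle/4}.$$
*Then a multiple of $k$ satisfies (1), and $\|d_\ell\|_{\mathcal H}\le C2^{-\ell}$. The constant depends only on $s$, $\varrho$ and $\sum_j\|\psi_j\|^2$.*

### 5.2 Groundwater Flow Model

For a variant of the flow model in [8], the norms of the $\psi_j$ need not be square-summable. On a convex polytope $D\subset\mathbb R^d$, $d\in\{2,3\}$, consider
$$-\nabla\cdot\Big(\big(1+\textstyle\sum_jp_j\psi_j\big)\nabla u\Big)=f\in L^2(D),\qquad u\in H_0^1(D).$$
Assume that $\sum_j\psi_j^2\le\theta^2<1$ and $\sum_j|\nabla\psi_j|^2\le K^2$ almost everywhere. This says only that the coefficient is uniformly elliptic and uniformly Lipschitz over $P$.

For finitely many observation functionals $o_i\in H^{-1}(D)$, let
$$g(p)=\sum_i\big(o_i(u(p))-y_i\big)^2+\|p\|^2.$$
Let $g_h$ be its approximation by linear finite elements on a quasi-uniform mesh of size $h$.

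**Proposition 5.2.** *Fix $\vartheta\in(\theta,1)$, and let $\mathcal H$ be the RKHS of the standard kernel $(1-\vartheta^2\langle p,q\rangle)^{-1}$. Then $g_h-\|p\|^2$ is bounded in $\mathcal H$, and $\|g-g_h\|_{\mathcal H}\le Ch$. If every $o_i\in L^2(D)$, then $\|g-g_h\|_{\mathcal H}\le Ch^2$.*

Charge each solve its number of unknowns, $h^{-d}$. Theorem 4.1 then applies with $\gamma=d$ for general observations, and with $\gamma=d/2$ for $L^2$ observations.

| Setting | One solve | Gradient descent bound | Theorem 4.1 |
|---|---|---|---|
| $d=3$, $H^{-1}$ observations | $\epsilon^{-3}$ | $\epsilon^{-5}$ | $\epsilon^{-3}$ |
| $d=3$, $L^2$ observations | $\epsilon^{-3/2}$ | $\epsilon^{-7/2}$ | $\epsilon^{-7/4}$ |
| $d=2$, $L^2$ observations | $\epsilon^{-1}$ | $\epsilon^{-3}$ | $\epsilon^{-3/2}$ |

## 6 Conclusion

Recycling gradients through a Gaussian process lowers the complexity of nonconvex calibration. For $\gamma>2$ it reduces the solver cost to the order of a single solve, and no method extends this to smaller $\gamma$. We have not determined the power of the logarithm at $\gamma=2$, and we make no optimality claim for $\gamma\le2/3$. It also remains to reduce the arithmetic spent on the Gaussian process to the same order.

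# Supplementary Material

## S1 Proofs

We repeatedly use the following standard fact. If $k(p,q)=\langle\Phi(p),\Phi(q)\rangle$, then $\langle w,\Phi(\cdot)\rangle$ has RKHS norm at most $\|w\|$.

### S1.1 Lemmas

The three lemmas are used for Theorem 4.2.

**Lemma S1.** *For each standard kernel there are a constant $C$ and a smooth, positive, nonincreasing function $\omega$, both independent of the dimension, such that every polynomial $Q=\sum_\alpha c_\alpha p^\alpha$ of degree at most four satisfies*
$$\|\omega(\|\cdot\|^2)\,Q\|_{\mathcal H}\le C\Big(\sum_\alpha c_\alpha^2\Big)^{1/2}.$$

*Proof.* A dot-product kernel has features $(a_{|\alpha|}|\alpha|!/\alpha!)^{1/2}p^\alpha$, so $\omega=1$ works. A radial kernel has features
$$\big((2t)^{|\alpha|}/\alpha!\big)^{1/2}e^{-t\|p\|^2}p^\alpha\quad\text{in }L^2(\mu;\ell^2).$$
Take a compact $I\subset(0,\infty)$ with $\mu(I)>0$. Use $\omega(s)=\int_Ie^{-ts}\mu(dt)$ and $w(t,\alpha)=1_I(t)\,c_\alpha(\alpha!/(2t)^{|\alpha|})^{1/2}$. ∎

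All our hard instances have the following form. The coordinates are $p_{i,a}$, for $1\le i\le n$ and $1\le a\le N$. On $P$ they are nonnegative, and $\sum_ap_{i,a}^2\le r^2$ for each $i$. For hidden indices $a_1,\dots,a_n$, put $z_i=p_{i,a_i}/r$ and $z_0=1$. Given constants $\kappa,\bar F$, levels $\ell(i)\ge1$ and a polynomial $F_0$ in the squares $z_i^2$, set
$$d_0=\kappa\,\omega(\|p\|^2)\big(\bar F-F_0(z)\big),\qquad d_\ell=-\kappa\,\omega(\|p\|^2)\sum_{i:\,\ell(i)=\ell}z_{i-1}^2z_i\quad(\ell\ge1).\tag{S1}$$

**Lemma S2.** *Suppose that $\chi(p)\le\epsilon$ implies $z_n\ge1/2$, for every $N$ and all hidden indices. Put $B=\sum_i2^{\gamma\ell(i)}$. If $N$ is large enough, every calibrator for the family (S1) has expected cost at least $B/3$ on some member.*

*Proof.* When the solver evaluates the polynomials in (S1) and their partial derivatives, let it first replace each $z_i\le\zeta$ by zero. Its error is at most $\eta$ for some $\zeta\in(0,1/2)$ independent of $N$. Draw the $a_i$ independently and uniformly. Abort the algorithm just before its cost would reach $B$.

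Keep a counter $j$, initially zero, and increase it by one after each solve of level at least $\ell(j+1)$. Since the cost stays below $B$, we always have $j<n$, and there are fewer than $B$ solves.

Consider an idealised solver that also replaces $z_i$ by zero for all $i>j$. The only partial derivative in a variable $z_i$ with $i>j$ that can then be nonzero is $\partial_{j+1}(z_j^2z_{j+1})$. It is reported only by a solve that increases the counter. Hence, while the counter is below $i$, the idealised run does not depend on $a_i$.

At any point of $P$, at most $\zeta^{-2}$ indices $a$ have $p_{i,a}>r\zeta$. By a union bound, the probability that some query or the output has $z_i>\zeta$, for an $i$ above the current counter, is at most $n(B+1)/(N\zeta^2)$. This is at most $1/4$ for large $N$. Outside this event, the actual and idealised runs coincide and any output has $z_n<1/2$.

So success at cost below $B$ has probability at most $1/4$. The cost is therefore at least $B$ with probability at least $2/3-1/4>1/3$. ∎

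For a fixed kernel, the difficulty is to make the objective decrease along a long chain while keeping the norm of $d_0$ small. We do this by recording progress in the digits of a counter.

Fix integers $b\ge J\ge2$. Number the nodes of the complete $b$-ary tree of depth $J$ as $0,1,\dots,n$ in depth-first preorder, so that $b^J\le n\le2b^J$. Node $i\ge1$ has depth $j(i)$, parent $\pi(i)$, and rank $\operatorname{rk}(i)\in\{1,\dots,b\}$ among its siblings. Let the block $p^{(j)}$ collect the coordinates $p_{i,a}$ with $j(i)=j$. Put $r=J^{-1/2}$, $\lambda_j=(20b)^{J+1-j}$, and
$$P=\{p\ge0:\ \|p^{(j)}\|\le r\text{ for all }j\},\qquad F_0=\sum_{i=1}^n\lambda_{j(i)}\operatorname{rk}(i)\,z_{\pi(i)}^2z_i^2.\tag{S2}$$
Let $F=F_0+\sum_iz_{i-1}^2z_i$ and $\bar F=Jb\lambda_1+J+1$. Then $0\le F\le\bar F$ on $P$.

**Lemma S3.** *For the instance (S1)–(S2), with $\omega$ positive and nonincreasing and $\kappa=2\epsilon/\omega(1)$, every point with $\chi\le\epsilon$ has $z_n\ge1/2$.*

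*Proof.* Write $y=p/r$. Since $g=\kappa\omega\,(\bar F-F)$,
$$-\nabla g=\frac{\kappa\omega}{r}(\nabla_yF+\theta y),\qquad\theta=-\frac{2r^2\omega'}{\omega}(\bar F-F)\ge0,\qquad\frac{\kappa\omega}r\ge2\epsilon.$$
So $\nabla_yF+\theta y$ is within $1/2$ of the normal cone. Absorb $\theta$ into the multipliers of the ball constraints. We obtain real numbers $\mu_j$ and a vector $e$ with $\|e\|\le1/2$ such that, for each coordinate $c$ in block $j$,
$$\partial_cF-\mu_jy_c\le e_c,\qquad\text{with equality if }y_c>0.$$
Moreover, $\mu_j>0$ implies $\|y^{(j)}\|=1$.

Write $\partial_cF=2\alpha_cy_c+f_c$. At the hidden coordinate of a node $i$ of depth $j$, with $z_{n+1}=0$,
$$f_c=z_{i-1}^2,\qquad\alpha_c=\lambda_j\operatorname{rk}(i)z_{\pi(i)}^2+\Big[\lambda_{j+1}\sum_{\pi(i')=i}\operatorname{rk}(i')z_{i'}^2+z_{i+1}\Big].$$
The bracket lies between $0$ and $b\lambda_{j+1}+1\le\lambda_j/10$. At all other coordinates, $\alpha_c=f_c=0$. Since $\|f\|^2\le J+1$, for each block $j$ we have
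$$f_c>\tfrac12\ \Longrightarrow\ \mu_j>2\alpha_c,\tag{S3}$$
$$\sum_{c\text{ in block }j}(\mu_j-2\alpha_c)^2y_c^2\le\big(\sqrt{J+1}+\tfrac12\big)^2\le4J.\tag{S4}$$

Call a node $v$ *active* if $z_v^2\ge1-1/(10b)$. The root is active. We claim that an active node $v$ of depth $j-1<J$ has an active child, all of whose later siblings have $f_c\le1/2$.

For $c$ in block $j$, let $k_c$ be the rank if $c$ is the hidden coordinate of a child of $v$, and zero otherwise. Every other node of depth $j-1$ has $z^2\le1/(10b)$. It follows that
$$|\alpha_c/\lambda_j-k_c|\le1/5.$$
The first child of $v$ is $v+1$, and it has $f_c=z_v^2>1/2$. By (S3), $\xi:=\mu_j/(2\lambda_j)>4/5$. In particular $\|y^{(j)}\|=1$.

Let $k^*$ be an element of $\{0,\dots,b\}$ nearest to $\xi$. Then $k^*\ge1$. Whenever $k_c\ne k^*$,
$$|\mu_j-2\alpha_c|\ge2\lambda_j\big(\tfrac12-\tfrac15\big)\ge12b.$$
By (S4), these coordinates carry squared mass at most $4J/(144b^2)\le1/(10b)$. So the child of rank $k^*$ is active. Any later sibling has $\alpha_c/\lambda_j\ge k^*+4/5>\xi$, and hence $f_c\le1/2$ by (S3). This proves the claim.

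Iterating the claim gives a path of active nodes ending at a leaf $w$. If $w<n$, then $w+1$ is a later sibling of a node on this path, yet it has $f_c=z_w^2>1/2$. This is a contradiction, so $w=n$. ∎

### S1.2 Proofs of Main Results

**Proof of Proposition 3.1.** Each update of $m_\ell$ is a projection onto a closed convex set containing $x_\ell$. So an update $u$ lowers $\|x_\ell-m_\ell\|^2$ by at least $\|u\|^2$. Consequently
$$\|x_\ell-m_\ell\|\le1\ \text{ at all times},\qquad\sum_{\text{updates of }m_\ell}\|u\|^2\le1.\tag{S5}$$
The levels above $L$ therefore contribute at most $2^{-L}$ to the error.

Fix $\ell\le L$, and let $E_t=\|\mathcal J_\ell[p_t](x_\ell-m_\ell)\|$ at step 2. If $n_\ell\ge T$, then $E_t\le2\eta$ by step 1. Otherwise put $q=n_\ell/T$, and define
$$A_t=t-\max\big(\{0\}\cup\{s<t:U_s\le q\}\big),\qquad\rho_t=\min\{1,A_t\Lambda/T\}.$$
A solve of level at least $\ell$ was made at $p_{t-A_t}$. Since $\mathbb P(A_t\ge i)\le(1-q)^{i-1}$, we have $\mathbb EA_t^2\le2/q^2$. Hence
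$$\mathbb E\rho_t^2\le\min\{1,2\Lambda/n_\ell\}^2.\tag{S6}$$

Suppose that $U_t\le q$, and let $u$ be the update of $m_\ell$ in step 3. The new estimate and $x_\ell$ both fit the value reported at $p_t$, so $E_t\le\|\mathcal J_\ell[p_t]u\|+2\eta$. The old and new estimates both fit the value reported at $p_{t-A_t}$, so $\|\mathcal J_\ell[p_{t-A_t}]u\|\le2\eta$. Using Assumption A if $\rho_t=1$, and Assumption B otherwise, we get
$$E_t\le2^{-\ell}\rho_t\|u\|+4\eta.$$

Define $Z_t=2^\ell(E_t-4\eta)_+/\rho_t$ for every $t$. The last inequality and (S5) give $\sum_t1_{\{U_t\le q\}}Z_t^2\le1$. Since $Z_t$ is determined before $U_t$ is drawn,
$$\frac1T\sum_t\mathbb EZ_t^2\le\frac1{Tq}=\frac1{n_\ell}.\tag{S7}$$
For every $t$ we have $E_t\le4\eta+2^{-\ell}\rho_tZ_t$. Apply the Cauchy–Schwarz inequality with (S6) and (S7), and sum over $\ell$. This proves the first claim. If $\Lambda=\infty$ then $\rho_t=1$, and (S7) with Minkowski's inequality proves the second. ∎

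**Proof of Theorem 3.2.** Let $L=\lceil\log_2(3/\epsilon)\rceil$ and write $s=L-\ell$. For positive weights $w_0,\dots,w_L$ summing to one, take
$$n_\ell=\min\big\{(2^s/w_s)^2,\ (2\Lambda\,2^s/w_s)^{2/3}\big\}.$$
The $\ell$th summand in Proposition 3.1 is then at most $2^{-L}w_s$. So the error is at most $2\cdot2^{-L}+4(L+1)\eta\le\epsilon$.

The expected cost is at most
$$2^{\gamma L}+2\sum_\ell n_\ell2^{\gamma\ell}\le2^{\gamma L}\Big(1+4\sum_{s=0}^Lw_s^{-2}\varphi(s)\Big),\qquad\varphi(s)=2^{-\gamma s}\min\{4^s,(\Lambda2^s)^{2/3}\}.$$
Put $S=\min\{L,\tfrac12\log_2\Lambda\}$, so that $4^S\le36\min\{\Lambda,\epsilon^{-2}\}$. Then
$$\varphi(s)=\begin{cases}2^{(2-\gamma)s},&s\le S,\\ 2^{(2-\gamma)S}\,2^{-(\gamma-2/3)(s-S)},&S<s\le L.\end{cases}$$
The second range is empty if $\Lambda=\infty$. Choose the weights as follows, with $\beta>0$ small in terms of $\gamma$.

- If $\gamma>2$, take $w_s\propto2^{-\beta s}$. The sum is $O(1)$.
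- If $\gamma<2$, take $w_s\propto2^{-\beta|s-S|}$. The sum is $O(2^{(2-\gamma)S})$.
- If $\gamma=2$, take $w_s\propto2^{-\beta(s-S)_+}$. The sum is $O((1+S)^3)$. ∎

**Proof of Theorem 4.1.** Let $e_t=\|v_t-\nabla g(p_t)\|$. The point $p_t\in P$ is interior to the ball in (3), so the sum rule for normal cones gives
$$-v_t=\nu+\mu\,(p_{t+1}-p_t)/h,\qquad\nu\in N_P(p_{t+1}),\quad\mu\ge0,$$
where $\mu=0$ unless the step has length $h$. Hence $\chi(p_{t+1})\le\mu+e_t+Mh$.

Since $\langle\nu,p_{t+1}-p_t\rangle\ge0$, we also have $\langle v_t,p_{t+1}-p_t\rangle\le-\mu h$. Therefore
$$g(p_{t+1})\le g(p_t)-\mu h+e_th+Mh^2/2.$$
Eliminating $\mu$ and averaging over $t$ gives
$$\mathbb E\chi(p_{\tau+1})\le\frac{\Delta}{Th}+\frac2T\sum_t\mathbb Ee_t+\frac32Mh.$$
Choose $Th=9\Delta/\epsilon$, with $T$ large enough that $\tfrac32Mh\le\epsilon/9$. Apply Theorem 3.2 with accuracy $\epsilon/18$ and $\Lambda=Th$, or with $\Lambda=\infty$ if $\gamma>2$. Then $\mathbb E\chi(p_{\tau+1})\le\epsilon/3$, and Markov's inequality completes the proof. ∎

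**Proof of Theorem 4.2.** We first assign the levels for (a) and (b). In both cases we will have
$$\Big\|\kappa\,\omega\sum_{i\in I}z_{i-1}^2z_i\Big\|_{\mathcal H}\le C_1\epsilon\,|I|^{1/2}\quad\text{for every }I\subset\{1,\dots,n\}.\tag{S8}$$
Put $L'=\lfloor\log_2(1/(C_1\epsilon))\rfloor$ and $\ell(i)=L'-\lceil\log_4i\rceil$. These levels are at least one provided that $n\le(4C_1\epsilon)^{-2}$. This will hold because we take $n\le2c_0\Lambda\le2c_0\epsilon^{-2}$, with $c_0$ a small constant.

At most $4^{L'-\ell}$ indices have level $\ell$, so (2) holds for $\ell\ge1$. Moreover,
$$B=\sum_i2^{\gamma\ell(i)}\ge2^{\gamma(L'-1)}\Sigma_\gamma(n)\ge c\,\epsilon^{-\gamma}\Sigma_\gamma(n).\tag{S9}$$

*(a)* Take $n=\lfloor c_0\Lambda\rfloor$, $r=\omega=1$, $\kappa=8\epsilon$ and $d_0=0$. Write $p_i=(p_{i,a})_a$, and let $P=\{p\ge0:\|p_i\|\le1\text{ for all }i\}$. Use the kernel with feature map
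$$\tfrac16\big(p_1,\ p_1\otimes p_1\otimes p_2,\ \dots,\ p_{n-1}\otimes p_{n-1}\otimes p_n\big).$$
Without the factor $1/6$, its first and second derivatives along a unit vector have norms at most $3$ and $6$ on $P$. So (1) holds, and (S8) holds with $C_1=48$. The optimality gap is at most $8\epsilon n\le\Delta$.

Suppose that $\chi(p)\le\epsilon$. Consider the feasible direction from $p_i$ to the $a_i$th unit vector. It has length at most $\sqrt{2(1-z_i)}$, and the derivative of $g$ along it is at most $-8\epsilon z_{i-1}^2(1-z_i)$. Hence
$$z_{i-1}^2\sqrt{(1-z_i)/2}\le1/8.$$
So $z_{i-1}\ge3/4$ implies $z_i\ge3/4$, and by induction $z_n\ge3/4$. Lemma S2 and (S9) give the result, since $\Sigma_\gamma(n)\ge(n/\Lambda)\Sigma_\gamma(\Lambda)$.

*(b)* Use the instance of Lemma S3, with $\omega$ from Lemma S1. Fix $J\ge2$ with $J/(J+3/2)>1-\delta$, and let $b=\lfloor(c_0\Lambda)^{1/(J+3/2)}\rfloor$. For large $\Lambda_0$ we have $b\ge J$ and $\Lambda^{1-\delta}\le n\le2c_0\Lambda$. Lemma S1 gives (S8).

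The squared coefficients of $F_0$ sum to at most
$$\sum_{j=1}^Jb^{j+2}\lambda_j^2\le C_Jb^{2J+3},$$
and $\bar F\le C_Jb^{J+1}$. So $\|d_0\|_{\mathcal H}$ and the optimality gap are both at most $C\epsilon b^{J+3/2}\le Cc_0\Delta$. For small $c_0$ this is at most $\Delta\le1$, so the instance is admissible. Lemmas S2 and S3 with (S9) give the result.

*(c)* Use the same tree with $\omega=1$. On the complex ball of radius two, $\sum_{i\ge0}|z_i|^2\le4J+1$. On that ball we therefore have $|\kappa\sum_iz_{i-1}^2z_i|\le C_J\epsilon$, and $|d_0|\le C_J\epsilon b^{J+1}\le1$ for small $c_0$. The optimality gap is bounded as in (b).

We may thus give every index the same level $\lfloor\log_2(1/(C_J\epsilon))\rfloor$, which is at least one for large $\Lambda_0$. Then $B\ge c\,n\epsilon^{-\gamma}$, and Lemmas S2 and S3 apply. ∎

In the last two proofs, $w=(w_1,\dots,w_n)$ denotes a word of coordinate indices, with $|w|=n$ and $p^w=p_{w_1}\cdots p_{w_n}$. Then
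$$(1-\vartheta^2\langle p,q\rangle)^{-1}=\sum_w\vartheta^{2|w|}p^wq^w.\tag{S10}$$

**Proof of Proposition 5.1.** The feature map of $k$ is a tensor product of two maps whose derivatives up to order two are bounded on $P$. So a multiple of $k$ satisfies (1).

For $p'$ in a fixed complex neighbourhood of the unit ball of $\mathbb R^s$, the function $D_\ell$ is holomorphic on the ball of radius $\varrho/2$ about $a(p',0)$. Let $A_n$ be the symmetric $n$-linear form of its $n$th Taylor term there. A symmetric form has norm at most $n^n/n!\le e^n$ times the norm of its polynomial [14]. With Cauchy's estimate, this gives $\|A_n\|\le2^{-\ell}(2e/\varrho)^n$.

For words in the indices above $s$, put $c_w(p')=A_{|w|}(\psi_{w_1},\dots,\psi_{w_{|w|}})$. Then $d_\ell(p)=\sum_wc_w(p')p^w$, and
$$\sum_w4^{|w|}|c_w(p')|^2\le4^{-\ell}\sum_{n\ge0}\Big(\frac{16e^2}{\varrho^2}\sum_{j>s}\|\psi_j\|^2\Big)^n\le\tfrac43\,4^{-\ell}.$$
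So $p'\mapsto(2^{|w|}c_w(p'))_w$ is a holomorphic $\ell^2$-valued map bounded by $2^{1-\ell}$. Restrict it to real $p'$, and multiply by a fixed smooth cutoff equal to one near the unit ball. By Cauchy's estimates, the result has norm at most $C2^{-\ell}$ in $H^{(5+s)/2}(\mathbb R^s;\ell^2)$.

The RKHS of $k_{5/2}$ is $H^{(5+s)/2}(\mathbb R^s)$, with an equivalent norm [21, Chapter 10]. Together with (S10) for $\vartheta=1/2$, this proves the bound. ∎

**Proof of Proposition 5.2.** For a series $v=\sum_wp^wv_w$ with coefficients in a Hilbert space $Y$, define
$$[v]_Y=\sum_{n\ge0}\vartheta^{-n}\Big(\sum_{|w|=n}\|v_w\|_Y^2\Big)^{1/2}.$$
Series with finite norm converge for $\|p\|\le1/\vartheta$. We use three facts.

- For a scalar series, $\|v\|_{\mathcal H}\le[v]_{\mathbb R}$, by (S10).
- A bounded bilinear map extends to series, by concatenating words, with the same bound.
- Let $\psi=\sum_jp_j\psi_j$. On $L^2$-valued series, multiplication by $\psi$ has norm at most $\theta/\vartheta<1$, and multiplication by $\nabla\psi$ has norm at most $K/\vartheta$. This follows by integrating the pointwise hypotheses.

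Let $V=H_0^1(D)$ with the gradient norm, and write $\triangle$ for the Laplacian. Define $\mathcal Kv$ by $(\nabla\mathcal Kv,\nabla\phi)=(\psi\nabla v,\nabla\phi)$ for all $\phi\in V$. Then $[\mathcal Kv]_V\le(\theta/\vartheta)[v]_V$. Since
$$\triangle\mathcal Kv=\psi\triangle v+\nabla\psi\cdot\nabla v,$$
the map $\mathcal K$ is also a contraction for the norm $[\triangle v]_{L^2}+\Gamma[v]_V$ whenever $\Gamma>K/(\vartheta-\theta)$.

Let $u_0=(-\triangle)^{-1}f$, and let $Q_h$ be the $V$-orthogonal projection onto the finite element space. Then
$$u=u_0-\mathcal Ku,\qquad u_h=Q_h(u_0-\mathcal Ku_h).$$
By the contraction principle, $[u]_V$, $[\triangle u]_{L^2}$ and $[u_h]_V$ are bounded independently of $h$. Also,
$$u-u_h=(I-Q_h)u-Q_h\mathcal K(u-u_h).$$
On a convex domain, $\|(I-Q_h)\phi\|_V\le Ch\|\triangle\phi\|_{L^2}$. Applying this to each coefficient gives $[u-u_h]_V\le Ch$. Hence $o_i(u-u_h)$ has a series of norm at most $Ch$.

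If $o_i\in L^2$, let $z$ and $z_h$ be the exact and discrete solutions with right-hand side $o_i$. Galerkin orthogonality gives, for each $p$,
$$o_i(u-u_h)=\big((1+\psi)\nabla(u-u_h),\nabla(z-z_h)\big).$$
The right-hand side has a series of norm at most $Ch^2$.

The proposition now follows by applying the bilinear bound to $\sum_i(o_i(u_h)-y_i)^2$ and to
$$g-g_h=\sum_io_i(u-u_h)\,\big(o_i(u+u_h)-2y_i\big).\qquad∎$$
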